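# THE DIVERSITY CAPACITY OF REPRESENTATION-BASED RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

β-Bregman Policy Optimization (βBPO) counters diversity loss in Reinforcement Learning with Verifiable Rewards (RLVR) by weighting each response with a leverage score computed from its representation. It is known to follow an information projection of the base policy when every response has its own feature direction. We ask how many correct responses it keeps when they share $d$ directions, and we study the large-group flow of a tabular softmax policy. For $\beta=1$, the flow converges from almost every base policy, and the surviving responses form a basis of the span of the correct features. For $\beta>1$, a nondegenerate limit generically keeps at most $\beta_\star d$ responses, up to an additive logarithmic term. Here $\beta_\star$ is an explicit effective exponent, and the leading term is sharp. For $\beta>1$ the flow can also take the accuracy from nearly one to zero. Changing one exponent in the baseline removes this failure. When the correct features span $\mathbb R^d$, the modified flow always converges and generically keeps between $d$ and $1+\beta(d-1)$ responses. Equiangular tight frames are extremal.

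## 1 INTRODUCTION

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) raises the accuracy of a language model while narrowing the set of correct responses it produces (Yue et al., 2025). Hou et al. (2026) propose βBPO as a remedy. It multiplies advantages by powers of a leverage score, so responses with unusual representations receive larger updates. With one-hot features and no ridge, the leverage score is an inverse frequency. In that case they prove that the limiting dynamics minimize a β-Bregman divergence from the base policy at each reward level.

However, a representation has far fewer dimensions than there are responses. A rare response is boosted only if the other responses do not already cover its direction, so correct responses compete for directions. This raises a question: *How many correct responses can βBPO keep with a $d$-dimensional representation?*

Our contributions are three-fold. We **firstly** settle the case $\beta=1$, which is designed to preserve all probability ratios among correct responses. For every feature map and almost every base policy, the flow converges and keeps exactly one basis of the correct features (Theorem 3.1). Its final KL-divergence from the base policy improves on that of GRPO by at most $\log d$.

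We **further** bound the number of survivors for $\beta>1$. The design matrix has $d(d+1)/2$ entries, which suggests a quadratic capacity. We prove that a nondegenerate limit generically has at most $\beta_\star d$ survivors plus a logarithmic term (Theorem 3.2). With a ridge, the effective dimension replaces $d$. A stability criterion for uniform policies (Theorem 3.3) shows that the leading term cannot be improved.

**Finally**, we show that for $\beta>1$ the recentering step of βBPO can drive the accuracy to zero (Proposition 3.4). A balanced baseline makes the accuracy monotone. For this variant we prove global convergence and the sharp bound $1+\beta(d-1)$ (Theorem 3.5). Related works are discussed in Appendices A and B.

## 2 PRELIMINARIES

**Single-Context Model with Features** There are $K$ responses with rewards $r_i\in\{0,1\}$. The correct set $\mathcal C$ and the incorrect set $\mathcal B$ are nonempty, and $m=|\mathcal B|$. The policy is $\pi=\mathrm{softmax}(z)$ with $z\in\mathbb R^K$, and training starts from a full-support base policy $\pi^0$. We write $q=\pi(\mathcal C)$ for the accuracy, and $\rho,\sigma$ for the conditional distributions on $\mathcal C,\mathcal B$. Response $i$ has a fixed feature $h_i\in\mathbb R^d\setminus\{0\}$, and the features span $\mathbb R^d$. "Almost every" refers to Lebesgue measure.

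**Leverage Scores** For a ridge level $\lambda\ge0$, let

$$M(\pi)=\sum_i\pi_i(h_ih_i^\top+\lambda I),\qquad u_i=h_i^\top M(\pi)^{-1}h_i,\qquad \tau_i=\pi_iu_i .$$

The effective dimension $d_{\rm eff}=\sum_i\tau_i$ is at most $d$, with equality when $\lambda=0$. The normalized score is $\zeta_i=u_i/d_{\rm eff}$, and $\ell_i=\pi_i\zeta_i$ defines a probability vector.

**β-Bregman Policy Optimization** Fix $\beta\ge1$. The advantage of Hou et al. (2026) is

$$A_i=\zeta_i\big(\zeta_i^{\beta-1}(r_i-b)-\mu\big),\qquad b=\frac{\sum_k\pi_k\zeta_k^{\beta-1}r_k}{\sum_k\pi_k\zeta_k^{\beta-1}},\qquad \mu=\sum_k\pi_k\zeta_k^\beta(r_k-b).\tag{1}$$

An iteration samples $G$ responses and evaluates (1) at their empirical distribution $\hat\pi$. The ridge level is $\lambda_G/G$, where $\lambda_G>0$ is the algorithm's ridge parameter. The sampled advantages sum to zero and clipping is inactive on-policy, so the gradient step is $z_i\leftarrow z_i+\eta\hat\pi_iA_i(\hat\pi)$.

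**Definition 2.1** (βBPO flow)**.** *The βBPO flow is $\dot z_i=\pi_iA_i(\pi)$. If $\pi(t)\to\pi^\star$ along the maximal solution, the **survivors** are the correct responses in the support of $\pi^\star$. The limit is **nondegenerate** if $M(\pi^\star)\succ0$ and $\pi^\star(\mathcal C)>0$.*

The algorithm tracks this flow on bounded time intervals as $G\to\infty$, $\eta\to0$ and $\lambda_G/G\to\lambda$ (Lemma D.1). A fixed ridge parameter corresponds to $\lambda=0$. One-hot features with $\lambda=0$ give the projection flow of Hou et al. (2026). The constant feature $h_i=1$ gives the GRPO flow $\dot z_i=\pi_i(r_i-q)$.

## 3 THE DIVERSITY CAPACITY OF βBPO

### 3.1 βBPO with β = 1 Keeps a Basis

The KL information projection at accuracy one is $\pi^0(\cdot\mid\mathcal C)$, which keeps every correct response. The flow keeps the span of the correct features and no redundancy within it.

**Theorem 3.1** (Collapse to a basis)**.** *Let $\beta=1$, $\lambda=0$ and $V=\mathrm{span}\{h_i:i\in\mathcal C\}$. For almost every base policy, the flow converges to a policy with support $S\subseteq\mathcal C$ such that $(h_i)_{i\in S}$ is a basis of $V$. Every such basis occurs for a nonempty open set of base policies.*

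Any policy $\pi^\star$ supported on a set $S$ of $n$ correct responses satisfies

$$\mathrm{KL}(\pi^\star\|\pi^0)\ \ge\ \log\frac1{\pi^0(S)}\ \ge\ \log\frac1{\max_{i\in\mathcal C}\pi_i^0}-\log n .$$

The GRPO flow preserves the order of the correct probabilities. By the case $d=1$ of the theorem, it generically converges to the most likely correct response. The first term on the right is therefore the final divergence of GRPO, and βBPO with $\beta=1$ improves on it by at most $\log d$, however many correct responses there are.

### 3.2 Larger β Keeps Linearly Many Responses

Let $T_{\mathcal C}$ and $T_{\mathcal B}$ be the sums of $\pi_i\zeta_i^\beta$ over the two reward classes. Let $p_i$ be $\pi_i\zeta_i^\beta$ divided by the sum for its own class. Then $\mu=(1-b)T_{\mathcal C}-bT_{\mathcal B}$. Dividing the flow by $bT_{\mathcal B}>0$ preserves its orbits and gives $\dot z=F(z)$, where

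$$F_i=\begin{cases}\kappa p_i+(1-\kappa)\ell_i,&i\in\mathcal C,\\-p_i+(1-\kappa)\ell_i,&i\in\mathcal B,\end{cases}\qquad \kappa=\frac{(1-b)T_{\mathcal C}}{bT_{\mathcal B}}=\frac{\sum_{j\in\mathcal B}p_j/\zeta_j}{\sum_{i\in\mathcal C}p_i/\zeta_i}.\tag{2}$$

Thus $\kappa$ is the ratio of a typical correct score to a typical incorrect score. For a nondegenerate $\pi^\star$ with support $S\subseteq\mathcal C$ of size $n$, evaluate all quantities at $\pi^\star$ and define

$$\kappa_\star=1+\frac1m\sum_{j\in\mathcal B}\frac1{\zeta_j}-\frac1n\sum_{i\in S}\frac1{\zeta_i},\qquad\beta_\star=1+(\beta-1)\kappa_\star,\qquad d_\star=d_{\rm eff}.\tag{3}$$

If the flow converges to $\pi^\star$, then $\kappa\to\kappa_\star>0$ (Lemma D.2).

**Theorem 3.2** (Linear capacity)**.** *Let $\beta\ge1$ and $\lambda\ge0$. For almost every base policy, if the flow converges to a nondegenerate limit, then the limit has accuracy one and its number of survivors satisfies*

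$$n\ \le\ \beta_\star d_\star+5\log\big(n\beta(1+\kappa_\star)\big)+15.\tag{4}$$

*Along the flow, every other correct response has probability $\Theta\big((1-q)^{m/(m+n)}\big)$.*

When $m\gg n$, the lost correct responses therefore vanish almost as fast as the errors do. Nondegeneracy is a mild requirement. If $\lambda>0$, a degenerate limit has no survivors. If $\lambda=0$ and every $d$ features are independent, it has fewer than $d$.

The exponent $\beta_\star$ can be bounded in advance. Let $\lambda=0$, let all features have unit norm, and put $\Sigma_{\mathcal B}=\frac1m\sum_{j\in\mathcal B}h_jh_j^\top$. Cauchy–Schwarz gives $1/\zeta_j\le d\,h_j^\top Mh_j$, and $\operatorname{tr}M=1$. Hence $\kappa_\star<1+d\|\Sigma_{\mathcal B}\|$. For isotropic incorrect features, (4) becomes $n\le(2\beta-1)d+O(\log(2\beta d))$.

For uniform policies we can locate the stability threshold exactly. For $i,k\in S$, put

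$$\Gamma_{ik}=\frac{(h_i^\top M^{-1}h_k)^2}{u_iu_k},\qquad\gamma_S=\min\{v^\top\Gamma v:\ \|v\|=1,\ v\perp\mathbf 1\}.$$

**Theorem 3.3** (Stability of uniform policies)**.** *Let $\beta\ge1$ and $\lambda\ge0$. Let $\pi^\star$ be nondegenerate and uniform on $S\subseteq\mathcal C$, with $n=|S|\ge2$.*

1. *If $\zeta_i=1$ on $S$ and $n<\beta_\star d_\star\gamma_S$, then $\pi^\star$ attracts a nonempty open set of base policies.*
2. *If $\pi^\star$ attracts a set of positive measure, then $\zeta_i=1$ on $S$ and $n\le\beta_\star d_\star\gamma_S$. For $\lambda=0$ this implies $n\le1+\beta_\star(d-1)$.*

### 3.3 A Balanced Baseline Gives an Exact Bound

The recentering term $(1-\kappa)\ell_i$ in (2) shifts all logits equally when the features are one-hot and $\lambda=0$. With shared features it favors likely responses, whether or not they are correct.

**Proposition 3.4** (βBPO can lose every correct response)**.** *Let $\beta>1$, $\lambda=0$ and $\varepsilon>0$. There is an instance with $d=2$ and a nonempty open set of base policies of accuracy above $1-\varepsilon$ from which $q(t)\to0$.*

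To remove this term, replace the exponent $\beta-1$ by $\beta$ in the definition of $b$ in (1). Then $\mu=0$, and after a change of time the flow is (2) with $\kappa\equiv1$. We call it the *balanced flow*. Correct logits rise and incorrect logits fall, so its accuracy always increases. It has the same orbits as βBPO at $\beta=1$. For $\beta>1$ we do not claim that it retains the one-hot projection property.

**Theorem 3.5** (Capacity of the balanced flow)**.** *Let $\beta>1$ and $\lambda=0$, and suppose the correct features span $\mathbb R^d$. From every base policy, the balanced flow converges to a policy of accuracy one whose survivors span $\mathbb R^d$. For almost every base policy,*

$$d\ \le\ n\ \le\ 1+\beta(d-1),$$

*and equality on the right forces the survivors' unit vectors $M(\pi^\star)^{-1/2}h_i/\sqrt{u_i}$ to form an equiangular tight frame. Theorem 3.3 holds for this flow with $\beta_\star=\beta$.*

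The proof also identifies what the flow optimizes. Up to an exponentially decaying error, it ascends

$$\Phi(\rho)=\frac1d\log\det M(\rho)-\frac1{\beta-1}H_{1-1/\beta}(\rho),\tag{5}$$

where $H_\alpha(\rho)=\frac1{1-\alpha}\log\sum_i\rho_i^\alpha$ is the Rényi entropy. The entropy has a negative sign: the update rewards covering the feature space and penalizes using many responses to do so.

## 4 EXAMPLES

### 4.1 Example 1: Tight Frames

**Setup** Let $\lambda=0$ and $\beta>1$. Let $(h_i)_{i\in S}$ be a unit-norm tight frame, meaning that $\|h_i\|=1$ and $\frac1n\sum_{i\in S}h_ih_i^\top=I/d$. Give every incorrect feature squared norm $1/\kappa_0$, and let any other correct features be arbitrary. At the uniform policy on $S$ we have $\zeta_i=\|h_i\|^2$, so $\kappa_\star=\kappa_0$. In particular $\beta_\star=\beta$ when all features have unit norm.

**Results** Theorem 3.3 gives three conclusions.

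*Equiangular frames reach the threshold.* In an equiangular tight frame, $(h_i^\top h_k)^2=\frac{n-d}{d(n-1)}$ for all $i\ne k$. Hence $\gamma_S=\frac{n(d-1)}{d(n-1)}$, and the uniform policy attracts an open set as soon as $n<1+\beta_\star(d-1)$. For three vectors at $120^\circ$ in the plane, the threshold is $\beta_\star=2$. For the six diagonals of the icosahedron, it is $\beta_\star=5/2$.

*The leading term is sharp for all $\beta$ and $\kappa_0$.* Fix $\varrho\in(1/\beta_\star,1)$ and let $n=2^s$. Form $R\subseteq\mathbb F_2^s$ by including each element independently with probability $\varrho$. Put $d=|R|$ and $h_x=d^{-1/2}((-1)^{a\cdot x})_{a\in R}$ for $x\in\mathbb F_2^s$. This is a unit-norm tight frame. The eigenvalue of $\Gamma$ on the character $c\ne0$ is $n|R\cap(R+c)|/d^2$, and $|R\cap(R+c)|$ is twice a $\mathrm{Binomial}(n/2,\varrho^2)$ variable. Hoeffding's inequality and a union bound give $d/n\to\varrho$ and $\gamma_S\to1$ in probability as $s\to\infty$. So there are attracting policies with $d$ arbitrarily large and $n/d$ arbitrarily close to $\beta_\star$. The same construction applies to Theorem 3.5.

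*The dependence on $\kappa_\star$ is necessary.* Take the $n=d(d+1)/2$ vectors $(\mathbf e_a-\mathbf e_c)/\sqrt2$, $a<c$, in $\mathbf 1^\perp\subset\mathbb R^{d+1}$. Then $\Gamma=\frac12I+\frac14E^\top E$, where $E$ is the unsigned incidence matrix of the complete graph, so $\gamma_S\ge\frac12$. All $n$ responses can survive once $\beta_\star>d+1$. For any fixed $\beta>1$, this holds when $\kappa_0$ is large.

### 4.2 Example 2: One-Hot Features with a Ridge

**Setup** Let $h_i=\mathbf e_i$ and $\lambda>0$, and consider the uniform policy on $n\ge2$ correct responses.

**Results** Here $\gamma_S=1$, $d_\star=n/(1+n\lambda)$ and $\kappa_\star=\lambda d_\star$. By Theorem 3.3, the policy attracts an open set if $n\lambda<\beta-2$, and only a null set if $n\lambda>\beta-2$. For $\beta\le2$, any positive ridge level thus destabilizes every such policy, even with orthogonal features.

## 5 CONCLUSIONS

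The representation limits the diversity that βBPO can retain. At $\beta=1$ it keeps a basis. For larger $\beta$, the capacity of nondegenerate limits is $\beta_\star d$ to leading order, and a balanced baseline gives global convergence with the bound $1+\beta(d-1)$.

The results have two limitations. For the original baseline with $\beta>1$, we bound limits but do not prove convergence, so persistent oscillations are not excluded. Also, we use tabular logits and fixed features, and we take $G\to\infty$ before $t\to\infty$. The results therefore do not contradict the finite-time gains that Hou et al. (2026) report with small groups and group-centered features.

## REFERENCES

B. Andrews, P. Guan, and L. Ni. Flow by powers of the Gauss curvature. *Advances in Mathematics*, 299, 2016.

R. A. Armstrong and R. McGehee. Competitive exclusion. *The American Naturalist*, 115, 1980.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

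L. G. d'Aliberti, M. Abdulhai, S. Druchyna, P. Henderson, and M. Horta Ribeiro. Measuring and mitigating solution mode collapse in RLVR. arXiv:2610.11064, 2026.

M. Fazel, Y. T. Lee, S. Padmanabhan, and A. Sidford. Computing Lewis weights to high precision. In *SODA*, 2022.

Y. Hou, X. Pan, F. Zhang, J. Pan, Z. Hou, D. Bergemann, and Z. Yang. Diversity-preserving RLVR via information projection. arXiv:2612.38168, 2026.

S.-Z. Huang and P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis*, 46, 2001.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

S. A. Levin. Community equilibria and stability, and an extension of the competitive exclusion principle. *The American Naturalist*, 104, 1970.

A. Lochab, B. Li, and R. Zhang. Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365, 2026.

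S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

A. Sinha, S. Elango, and D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. In *ICML*, 2026.

J. Tuyls, D. Foster, A. Krishnamurthy, and J. Ash. Representation-based exploration for language models: From test-time to post-training. In *ICLR*, 2026.

F. Wegner. Flow-equations for Hamiltonians. *Annalen der Physik*, 506, 1994.

L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.

Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? In *NeurIPS*, 2025.

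## A RELATED WORKS

### A.1 Collapse among Correct Responses

Sinha et al. (2026), Lochab et al. (2026), d'Aliberti et al. (2026) and Hou et al. (2026) analyze how on-policy training amplifies differences among equally rewarded responses. Their winner-take-all mechanism corresponds to the constant feature in Theorem 3.1, and we do not claim that case as new.

### A.2 Diversity through Reweighting and Representations

The remedies of Sinha et al. (2026) and Lochab et al. (2026) use inverse frequencies or inverse probabilities. Tuyls et al. (2026) use leverage scores of hidden states as an additive exploration bonus. Hou et al. (2026) use them multiplicatively, which is the update studied here.

## B DISCUSSION AND COMPARISON WITH EXISTING WORKS

Firstly, the guarantees of Hou et al. (2026) concern one-hot features. Our results allow general feature maps, and they show that the projection property generically fails at $\beta=1$ as soon as the correct features are linearly dependent. We know of no earlier survivor bound for this update.

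Secondly, the competitive exclusion principle bounds coexistence at equilibrium by the number of limiting factors (Levin, 1970), and oscillations can evade it (Armstrong & McGehee, 1980). Here the factors include the entries of $M$, so such counting gives order $d^2$. Our linear bounds use the **total size** of the leverage scores, $\sum_i\tau_i\le d$.

Lastly, several tools are borrowed.

- Leverage scores are the marginals of a determinantal random basis (Lyons, 2003).
- Their derivative involves the entrywise square of the hat matrix, as in work on Lewis weights (Cohen & Peng, 2015; Fazel et al., 2022).
- The flow $\dot z=\tau$ moves the hat matrix by the double-bracket equation of Wegner (1994). Genericity over matrices would not give Theorem 3.1, where the features are fixed.
- The trace argument in Theorem 3.5 parallels the bound of Welch (1974).
- The functional (5) is modeled on the entropy for flows by powers of the Gauss curvature (Andrews et al., 2016).

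## C PROOFS OF MAIN RESULTS

Write $y=z_{\mathcal C}$, $x=z_{\mathcal B}$, and $M_{\mathcal A}=\sum_{i\in\mathcal A}e^{z_i}h_ih_i^\top$ for a set $\mathcal A$ of responses. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Positive constants $c,C$ may change from line to line. With $V$ the span of the correct features, define

$$\epsilon(z)=\max_{0\ne v\in V}\frac{v^\top M_{\mathcal B}v}{v^\top M_{\mathcal C}v}.$$

### C.1 Proof of Theorem 3.1

At $\beta=1$ the flow is $\dot z_i=\ell_i(r_i-\ell(\mathcal C))$. After a change of time,

$$\dot y=\tau_{\mathcal C},\qquad\dot x=-\frac{\tau(\mathcal C)}{\tau(\mathcal B)}\,\tau_{\mathcal B}.$$

This field is smooth and bounded, so its time-$t$ maps are diffeomorphisms. Let $k=\dim V$. We show that the two classes decouple, and then that the flow in $y$ expands volume unless it selects a basis.

**Step 1: $\epsilon$ decays exponentially.** Since $y$ increases and $x$ decreases, $\epsilon$ is nonincreasing. Suppose $\epsilon(z(0))\le\epsilon_0$. For $0\neq v\in V$, put $c_i=e^{y_i}(h_i^\top v)^2$ and $W=\sum_{i\in\mathcal C}c_i=v^\top M_{\mathcal C}v$. Cauchy–Schwarz gives

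$$\tau_i\ge\frac{c_i}{v^\top(M_{\mathcal C}+M_{\mathcal B})v}\ge\frac{c_i}{(1+\epsilon_0)W}.$$

Hence $\dot W=\sum_ic_i\tau_i\ge W/((1+\epsilon_0)|\mathcal C|)$, and

$$\epsilon(z(t))\le\epsilon_0\exp\Big(-\frac{t}{(1+\epsilon_0)|\mathcal C|}\Big).\tag{6}$$

**Step 2: decoupling.** Draw a $d$-element set $T\subseteq[K]$ with probability proportional to $\det(h_T)^2e^{z(T)}$, where $z(T)=\sum_{i\in T}z_i$. By Cauchy–Binet, $\tau=\mathbb E\mathbf 1_T$. Let $N=|T\cap\mathcal B|$, and let $Z_\nu$ be the total weight of the sets with $N=\nu$. A Schur complement in $V\oplus V^\perp$ gives

$$\sum_\nu Z_\nu s^\nu=\det(M_{\mathcal C}+sM_{\mathcal B})=s^{d-k}\det(M_{\mathcal C}|_V)\det(M_{\mathcal B}|_{V^\perp})\prod_{a=1}^k(1+s\epsilon_a),$$

where bars denote restrictions of quadratic forms and $0\le\epsilon_a\le\epsilon(z)$. Therefore $Z_{\nu+1}\le k\epsilon Z_\nu$ for $\nu\ge d-k$. Put $\nu_0=d-k$ and $\nu_1=\max\{1,d-k\}$. For $\nu\in\{\nu_0,\nu_1\}$, we have $Z_\nu>0$ and $\mathbb P(N>\nu\mid N\ge\nu)\le k\epsilon$.

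Call a function $R$ *small* if $\|R\|+\|\nabla R\|\le C\epsilon(z)$, with $C$ depending only on the instance. Every nonzero conditional probability for $T$ is a ratio of positive exponential sums, so its logarithm has bounded gradient. Thus $\mathbb P(N>\nu\mid N\ge\nu)$ is small. Conditional expectations of $\mathbf 1_T$ are bounded with bounded gradient, and $\mathbb E[\mathbf 1_T\mid N=\nu]=\nabla\log Z_\nu$. It follows that $\mathbb E[\mathbf 1_T\mid N\ge\nu]-\nabla\log Z_\nu$ is small.

Since $N\ge\nu_0$ always, $\tau-\nabla\log Z_{\nu_0}$ and $\tau(\mathcal C)-k$ are small. Also

$$\frac{\tau_{\mathcal B}}{\tau(\mathcal B)}=\frac{\mathbb E[\mathbf 1_{T\cap\mathcal B}\mid N\ge\nu_1]}{\mathbb E[N\mid N\ge\nu_1]}.$$

With $\Psi(y)=\log\det(M_{\mathcal C}|_V)$ and $\Xi=(k/\nu_1)\log Z_{\nu_1}$, we obtain

$$\dot y=\nabla\Psi(y)+R_1,\qquad\dot x=-\nabla_x\Xi(y,x)+R_2,\tag{7}$$

where $R_1,R_2$ are small. Both $\Psi$ and $\Xi$ are convex with bounded Hessians.

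A small function satisfies $\|R(z)-R(z')\|\le C\max\{\epsilon(z),\epsilon(z')\}\|z-z'\|$. For $\|z-z'\|\le1$, this holds because $\epsilon\le e^2\epsilon(z)$ on the segment. Otherwise it follows from the bound on $\|R\|$.

**Step 3: volume growth.** Let $U=\{z:\epsilon(z)<\epsilon_0\}$ with $\epsilon_0\le1$, and put $\epsilon_t=\epsilon_0e^{-t/(2|\mathcal C|)}$. Take two solutions starting in $U$ with the same $x_0$ and different $y_0$. Put $a=\|y-y'\|$ and $g=\|x-x'\|$. By (6), (7) and convexity, the right derivatives satisfy

$$\dot a\ge-C\epsilon_t(a+g),\qquad\dot g\le Ca+C\epsilon_t(a+g),\qquad\frac{d}{dt}\frac ga\le C+C\epsilon_t\Big(1+\frac ga\Big)^2$$

while $a>0$. Choose $\epsilon_0$ so that $\epsilon_t(2+2Ct)^2\le1$ for all $t$. As long as $g/a\le1+2Ct$, its derivative is at most $2C$. Hence $g/a\le2Ct$ throughout. The first inequality then gives $a(t)\ge c\,a(0)$ for all $t$.

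So for fixed $x_0$, the map $y_0\mapsto y(t)$ is injective on the corresponding slice of $U$. Letting $y_0'\to y_0$ shows that $Y=\partial y(t)/\partial y_0$ is invertible, and that $X=\partial x(t)/\partial y_0$ satisfies $\|XY^{-1}\|\le2Ct$. The variational equation is

$$\dot Y=\big(\nabla^2\Psi+\partial_yR_1+\partial_xR_1\,XY^{-1}\big)Y.$$

The last two terms in the bracket are integrable in time, uniformly on $U$. Liouville's formula gives $\det Y\ge c\exp\int_0^t\Delta\Psi(y(s))\,ds$.

Each coordinate of $y$ has speed at most one. For a bounded measurable subset $E$ of the slice, a change of variables therefore yields

$$\int_E\exp\Big(\int_0^t\Delta\Psi(y(s))\,ds\Big)\,dy_0\le C_E(1+t)^{|\mathcal C|}.$$

Divide by $(1+t)^{|\mathcal C|}$ and apply Fatou's lemma. It follows that $\liminf_t\Delta\Psi(y(t))=0$ for almost every $y_0$. By Fubini this holds for almost every point of $U$. By (6), every orbit lies in $U$ at some integer time, so it holds for almost every $z(0)$. The flow commutes with common shifts of the logits, so it holds for almost every $\pi^0$.

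**Step 4: trapping.** Let $\bar{\mathbb P}$ be the analogous distribution on subsets of $\mathcal C$ that index bases of $V$. Its marginals are $\bar\tau=\nabla\Psi$, and $\Delta\Psi=\sum_i\bar\tau_i(1-\bar\tau_i)$. Pick a time at which $\Delta\Psi\le1/16$ and after which $\|R_1\|_\infty\le1/8$. At that time, the set $S=\{i:\bar\tau_i>1/2\}$ satisfies

$$1-\bar{\mathbb P}(S)\le\sum_i\min\{\bar\tau_i,1-\bar\tau_i\}\le1/8.$$

In particular, $S$ indexes a basis.

While $\bar{\mathbb P}(S)\ge3/4$, we have $\dot y_i\ge5/8$ on $S$ and $\dot y_i\le3/8$ off $S$. For every other basis $S'$, the ratio $\bar{\mathbb P}(S')/\bar{\mathbb P}(S)$ then decays at exponential rate at least $1/4$. So the condition persists, and $\dot y=\mathbf 1_S+O(e^{-ct})$. Thus $y(t)-t\mathbf 1_S$ converges. Since $x$ decreases, $\pi(t)$ converges to a policy with support exactly $S$.

For any basis $S$, the open conditions that $\bar{\mathbb P}(S)>3/4$ and that $\epsilon$ is sufficiently small hold when the logits on $S$ are large. This proves the last claim. □

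### C.2 Proof of Theorem 3.2

By Lemma D.2, the limit has accuracy one. By Lemmas D.2 and D.3, we may assume that the linear map (10)–(11) has no eigenvalue with positive real part. We use the notation of Lemma D.3 and write $\kappa=\kappa_\star$.

**Step 1: stability bounds a determinant from below.** Let $J_0$ be the matrix multiplying $v$ in (10), and let $\psi=\beta Q_{\mathcal B}^\top g$, so that $\|\psi\|_1\le2\beta$. Define

$$J=\begin{pmatrix}J_0&-(\mathbf 1-n\ell)\\ \frac nm\psi^\top&-\frac nm\end{pmatrix}.$$

Suppose $J$ has an eigenvector $(v,v_0)$ with eigenvalue $s$, where $\operatorname{Re}s>0$. Then $v_0=\frac n{n+ms}\psi^\top v$ and $v\ne0$. The vector $\xi=\frac{n\beta}{n+ms}\Pi Q_{\mathcal B}v$ satisfies $g^\top\xi=v_0$. So $(v,\xi)$ is an eigenvector of (10)–(11) with eigenvalue $s/n$, which is excluded.

Every eigenvalue $s$ of $J$ thus has $|1-s|\ge1$. Taking a Schur complement,

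$$1\le|\det(I-J)|=\Big(1+\frac nm\Big)|\det W|,\tag{8}$$

where

$$\begin{aligned}W={}&D\Gamma\operatorname{diag}(\tau)+De\,\pi^{\star\top}+n\kappa\,pp^\top(I-\beta Q)\\&+n(1-\kappa)\,\ell\ell^\top(I-Q)-(\mathbf 1-n\ell)\Big(\phi-\frac n{n+m}\psi\Big)^\top.\end{aligned}$$

**Step 2: total leverage bounds it from above.** By the Schur product theorem, $\Gamma$ is positive semidefinite with unit diagonal. It is therefore a Gram matrix of unit vectors. By Cauchy–Schwarz and Hadamard's inequality, all its minors have absolute value at most one.

Recall that $\operatorname{tr}D=n\beta_\star$ and $\sum_k\tau_k=d_\star$. Consider a minor of $D\Gamma\operatorname{diag}(\tau)$ with rows $I$ and columns $I'$, each of size $n-j$. Since $a\le e^{a-1}$, its absolute value is at most

$$\prod_{i\in I}\frac{D_{ii}}{\beta_\star}\prod_{k\in I'}\beta_\star\tau_k\ \le\ \exp(j)\exp(\beta_\star d_\star-n+j).$$

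Put $L=n\beta(1+\kappa)\ge1$. The other four terms of $W$ have the form $aa'^\top$, with $\|a\|_1\|a'\|_1$ at most $L$, $2L$, $2L$ and $12L$ respectively. Also $1+n/m\le2L$. Lemma D.4 and (8) give

$$1\le(2L)(2L)(3L)(3L)(13L)\exp(\beta_\star d_\star-n+8).$$

Since $8+\log468<15$, this proves (4).

**Step 3: the rate.** For $k\in\mathcal C\setminus S$, we have $\frac d{dt}\log\rho_k\to-1/n$ and $|F_k|\le C\rho_k$. So $z_k$ converges. The vectors $\rho_S$ and $\sigma$ have positive limits. Hence the survivors' logits are $a(t)+O(1)$ and the incorrect logits are $a'(t)+O(1)$, for some functions $a,a'$. Since $\sum_iF_i=0$, we have $na+ma'=O(1)$. Therefore $\pi_k=\Theta(e^{-a})$ and $1-q=\Theta(e^{-a(m+n)/m})$. □

### C.3 Proof of Theorem 3.3

If $\pi^\star$ is a limit, then (9) reads $c\zeta_i^\beta+(1-\kappa)\zeta_i=1$ on $S$, for some $c>0$. The left side is convex in $\zeta_i$ and vanishes at zero, so it equals one at no more than one positive point. The scores on $S$ are therefore equal. Their mean is one, so $\zeta_i=1$. Conversely, if $\zeta_i=1$ on $S$, then $\rho=\pi^\star$, $\sigma_j\propto\zeta_j^{-\beta}$ and $\omega=0$ define an equilibrium in the coordinates of Lemma D.2.

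At this equilibrium, $p=\ell=\mathbf 1/n$ on $S$ and $D=\beta_\star I$. For $v\perp\mathbf 1$, (10) becomes

$$n\,\Pi\,\delta F_S=v-\frac{\beta_\star d_\star}n\,\Pi\Gamma v.$$

This symmetric map has largest eigenvalue $1-\beta_\star d_\star\gamma_S/n$, and it does not involve $\xi$. By Lemma D.3, all remaining eigenvalues of the Jacobian are negative.

If $n<\beta_\star d_\star\gamma_S$, the equilibrium is asymptotically stable. Each of its neighborhoods contains an open set of full-support policies, which proves part 1. If $n>\beta_\star d_\star\gamma_S$, its basin is null by Lemma D.2.

For $\lambda=0$, the identity $Q\mathbf 1=\mathbf 1$ gives $\Gamma\mathbf 1=(n/d)\mathbf 1$. Since $\operatorname{tr}\Gamma=n$, we get $(n-1)\gamma_S\le n-n/d$. Together with $n\le\beta_\star d\gamma_S$, this gives $n-1\le\beta_\star(d-1)$. □

### C.4 Proof of Proposition 3.4

Take $N$ correct responses and an incorrect response $a$, all with feature $\mathbf e_1$. Add an incorrect response $c$ with feature $\mathbf e_2$. Put $s=\pi_c/(1-\pi_c)$. Then $\ell_c=\frac12$, $\ell_i=\pi_i/(2(1-\pi_c))$ for $i\ne c$, and $\zeta_a/\zeta_c=s$. Consequently

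$$p_a\le s^{\beta-1},\qquad\kappa=p_a+sp_c\le s^{\beta-1}+s.$$

Let $\delta=1/(2N+4)$. Consider the region where $s^{\beta-1}+s\le\delta/4$ and $\pi_i\le\pi_a/2$ for all $i\in\mathcal C$. There $\ell_a\ge2\delta$, so $\ell_a-\ell_i\ge\delta$. By (2),

$$\frac d{dt}\log\frac{\pi_i}{\pi_a}\le\kappa+p_a-(1-\kappa)\delta\le-\frac\delta4,\qquad\frac d{dt}\log s=F_c-\sum_{k\ne c}2\ell_kF_k\le-\frac12+2p_a\le-\frac14.$$

So the region is forward invariant. The field is bounded on it, and $\pi_a\to1$. Its interior contains policies with accuracy arbitrarily close to $N/(N+2)$. Taking $N$ large proves the claim. □

### C.5 Proof of Theorem 3.5

The flow is $\dot y=p_{\mathcal C}$, $\dot x=-p_{\mathcal B}$. Here constants may depend on the trajectory. Put $w_i=e^{y_i}$ and $\bar u_i=h_i^\top M_{\mathcal C}^{-1}h_i$. Let $\bar p_i\propto w_i\bar u_i^\beta$ and $\bar\ell_i=w_i\bar u_i/d$ be the probability vectors computed from $\mathcal C$ alone. Since $M_{\mathcal B}\preceq\epsilon M_{\mathcal C}$,

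$$(1+\epsilon)^{-\beta}\le p_i/\bar p_i\le(1+\epsilon)^\beta,$$

and $\epsilon$ is nonincreasing.

**Step 1: $\epsilon$ decays exponentially.** Let $\underline w$ be the largest number such that the correct features of weight at least $\underline w$ span $\mathbb R^d$. Then $M_{\mathcal C}\succeq c\,\underline wI$, so every $\bar u_k\le C/\underline w$.

The correct features of weight above $\underline w$ span a proper subspace. Choose $h_i$ of weight $\underline w$ outside it, and let $v$ be the component of $h_i$ orthogonal to it. Then $v^\top M_{\mathcal C}v\le C\underline w$, so Cauchy–Schwarz gives $\bar u_i\ge c/\underline w$. These constants are uniform in time, because there are finitely many choices of the subspace and of $i$.

Since $\sum_kw_k\bar u_k=d$, we get $\sum_kw_k\bar u_k^\beta\le C\underline w^{1-\beta}$, and hence $p_i\ge c$. Therefore

$$-\frac d{dt}\operatorname{tr}M_{\mathcal C}^{-1}\ge p_iw_i\,h_i^\top M_{\mathcal C}^{-2}h_i\ge\frac{p_iw_i\bar u_i^2}{\|h_i\|^2}\ge\frac c{\underline w}\ge c\operatorname{tr}M_{\mathcal C}^{-1}.$$

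As $M_{\mathcal B}$ decreases, $\epsilon=O(e^{-ct})$. Thus $q\to1$ and $\dot y=\bar p+O(e^{-ct})$.

**Step 2: a Lyapunov function.** Let $\alpha=1-1/\beta$. In terms of $y$, the function (5) is

$$\Phi=\frac1d\log\det M_{\mathcal C}-\frac1\alpha\log\sum_iw_i^\alpha.$$

Put $\nu_i=w_i^\alpha/\sum_kw_k^\alpha$ and $\chi_i=\bar\ell_i/\nu_i$. Then $\partial_i\Phi=\nu_i(\chi_i-1)$, these derivatives sum to zero, and $\bar p_i\propto\chi_i^\beta$. Hence

$$\nabla\Phi^\top\bar p=\frac{\sum_i\nu_i(\chi_i-1)(\chi_i^\beta-1)}{\sum_i\chi_i^\beta}\ge\frac{\sum_i\nu_i(\chi_i-1)^2}{\sum_i\chi_i^\beta}\ge0.$$

The gradient is bounded, so $\Phi$ is bounded below along the flow. Entropy is nonnegative, so $\det M(\rho)\ge c$.

All scores therefore stay within constant factors of each other, and $c\rho_i\le p_i\le C\rho_i$. This gives $\dot\rho_i\le\rho_i(C\rho_i-c/|\mathcal C|)$. Each $\rho_i$ thus either stays above a positive threshold forever or decays exponentially. Let $S$ be the set of responses of the first kind. Its features span $\mathbb R^d$, because $\det M(\rho)\ge c$.

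**Step 3: convergence.** Redefine $\Phi$, $\bar p$ and $\chi$ using $S$ alone. The vector $v=\Pi y_S$ stays in a compact set, and $\dot v=\Pi\bar p+O(e^{-c_0t})$ for some $c_0>0$. On this set, $\|\nabla\Phi\|$ is comparable to $\|\chi-\mathbf 1\|$. Step 2 gives $\nabla\Phi^\top\bar p\ge c\|\nabla\Phi\|^2$, and also $\|\Pi\bar p\|\le C\|\nabla\Phi\|$.

We use a standard argument for perturbed gradient-like systems (cf. Huang & Takáč, 2001). Put $g=\|\nabla\Phi(v)\|+e^{-c_0t}$, so that $\|\dot v\|\le Cg$. For large $C_1$, the bounded function $\Phi(v)-C_1e^{-2c_0t}$ has derivative at least $cg^2$. Let $\Phi_\infty$ be its limit, and put $E=\Phi_\infty-\Phi(v)+C_1e^{-2c_0t}>0$.

For a real analytic function on a neighborhood of a compact set, the inequality of Łojasiewicz (1963) provides $\theta\in[\frac12,1)$ such that $|\Phi-\Phi_\infty|^\theta\le C\|\nabla\Phi\|$ at all points of the set where $|\Phi-\Phi_\infty|$ is small enough. Hence $E^\theta\le Cg$ for large $t$, and

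$$-\frac d{dt}E^{1-\theta}\ge cg\ge c\|\dot v\|.$$

The curve $v$ has finite length. So $\pi(t)$ converges to a nondegenerate policy with support $S$.

**Step 4: counting the survivors.** By Lemma D.3, $n\,\Pi\,\delta F_S=\Pi(I-\beta Q)v$. The matrix $Q=\Gamma\operatorname{diag}(\tau)$ is stochastic, is self-adjoint in $L^2(\ell)$, and has trace $d$. Its $n-1$ eigenvalues on $\mathbb R^n/\mathbb R\mathbf 1$ are therefore real and sum to $d-1$. By Lemma D.2, for almost every base policy each is at least $1/\beta$. Thus $n-1\le\beta(d-1)$.

In the case of equality, $Q=\beta^{-1}I+\alpha\mathbf 1\ell^\top$. Since $\tau=d\ell$, this gives $\Gamma_{ik}=\alpha/d$ for $i\ne k$. The diagonal entries give $\tau_i=\beta^{-1}+\alpha\tau_i/d$, so all $\tau_i$ are equal. The unit vectors $f_i=M^{-1/2}h_i/\sqrt{u_i}$ satisfy $\sum_i\tau_if_if_i^\top=I$ and $(f_i^\top f_k)^2=\Gamma_{ik}$. They form an equiangular tight frame.

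The proof of Theorem 3.3 applies unchanged with $\kappa=1$. □

## D SUPPORTING LEMMAS

### D.1 Convergence to the Flow

**Lemma D.1.** *Let $z(\cdot)$ solve the βBPO flow on $[0,T]$, and let $z_k$ be the iterates of βBPO with $z_0=z(0)$. If $G\to\infty$, $\eta\to0$ and $\lambda_G/G\to\lambda$, then $\max_{k\le T/\eta}\|z_k-z(k\eta)\|\to0$ in probability.*

*Proof.* Stop the iterates when they leave the closed unit neighborhood of $z([0,T])$. On this set all $\pi_i\ge c$. The field $f=(\pi_iA_i)_i$ is Lipschitz in the policy and the ridge level on $\{\min_i\pi_i\ge c/2\}$.

By Hoeffding's inequality, $\min_i\hat\pi_i\ge c/2$ except with probability $Ke^{-c'G}$. Sampled scores are at most $G$, so the sampled direction always satisfies $\|\hat f\|_1\le2G^{\beta-1}$. Since $\mathbb E\|\hat\pi-\pi\|\le G^{-1/2}$, we get $\mathbb E\|\hat f-f\|\to0$ uniformly. The discrete Gronwall inequality bounds the expected maximal deviation of the stopped process by $C(\eta+\sup\mathbb E\|\hat f-f\|)$. This tends to zero, and so does the probability of stopping. □

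### D.2 Limits Are Equilibria

Let $\omega=(1-q)/q$. In the coordinates $(\rho,\sigma,\omega)$, the flow (2) is

$$\dot\rho_i=\rho_i(F_i-\rho^\top F_{\mathcal C}),\qquad\dot\sigma_j=\sigma_j(F_j-\sigma^\top F_{\mathcal B}),\qquad\dot\omega=\omega(\sigma^\top F_{\mathcal B}-\rho^\top F_{\mathcal C}).$$

Here $p_i\propto\rho_iu_i^\beta$ on $\mathcal C$ and $p_j\propto\sigma_ju_j^\beta$ on $\mathcal B$, so no division by $\omega$ occurs. The field extends smoothly to an open subset $\Omega$ of the affine space $\{\sum\rho_i=\sum\sigma_j=1\}$ that contains every nonnegative point with $M\succ0$. The same is true for the balanced flow.

**Lemma D.2.** *Suppose either flow converges to a nondegenerate $\pi^\star$ with support $S$ of size $n$. Then $S\subseteq\mathcal C$, and $(\rho,\sigma,\omega)$ converges to an equilibrium at which*

$$p_j=\frac1m\quad(j\in\mathcal B),\qquad\kappa p_i+(1-\kappa)\ell_i=\frac1n\quad(i\in S).\tag{9}$$

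*For the βBPO flow, $\kappa=\kappa_\star$ there. The base policies that converge to such an equilibrium at which the Jacobian has an eigenvalue with positive real part form a null set.*

*Proof.* The orbit stays in a compact subset of $\Omega$, so it exists for all time. Both $\rho$ and $\omega$ converge.

Suppose the limit of $\omega$ is positive. Then $\sigma$ converges too, so the limit is an equilibrium. There $F$ is constant on $S$, vanishes off $S$, and sums to zero. Hence $F=0$. In (2), a correct response in $S$ then forces $\kappa>1$, and an incorrect one forces $\kappa<1$. This is impossible, so $\omega\to0$.

Now put $s_j=z_j+\beta\log u_j(\pi^\star)$ for $j\in\mathcal B$. Then $\dot s=-\mathrm{softmax}(s)+o(1)$. The upper right derivative of $R=\max_js_j-\min_js_j$ is at most $-(1-e^{-R})/m+o(1)$. So $R\to0$, which shows that $\sigma$ converges and $p_j\to1/m$. The limit is an equilibrium. There $F$ is constant on $S$ and sums to one over $S$, which proves (9).

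Divide the second identity in (9) by $\zeta_i$ and sum over $S$. By the formula for $\kappa$ in (2),

$$\frac1m\sum_{j\in\mathcal B}\zeta_j^{-1}+1-\kappa=\frac1n\sum_{i\in S}\zeta_i^{-1},$$

which is (3).

For the last claim we use a theorem of Lee et al. (2019, Theorem 2). For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose iterates converge to some fixed point with an eigenvalue of modulus above one form a null set. Multiply our field by a smooth positive function that makes it complete on $\Omega$, and apply the theorem to the time-one map. □

### D.3 Linearization at a Limit

At an equilibrium satisfying (9), define for $a\in[K]$ and $k\in S$

$$Q_{ak}=\pi_k^\star\,\frac{(h_a^\top M^{-1}h_k)^2+\lambda h_a^\top M^{-2}h_a}{u_a}.$$

Each row is a probability vector. Write $Q$ and $Q_{\mathcal B}$ for the rows indexed by $S$ and $\mathcal B$. Then $Q=\Gamma\operatorname{diag}(\tau)+e\,\pi^{\star\top}$, where $e_i=\lambda h_i^\top M^{-2}h_i/u_i\in[0,1]$. Below, $p$, $\ell$, $\tau$ and $\pi^\star$ are restricted to $S$. Put

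$$D=I+(\beta-1)n\kappa\operatorname{diag}(p).$$

Parameterize the invariant face $\{\omega=0,\ \operatorname{supp}\rho=S\}$ by $\rho_i\propto\pi_i^\star\exp(v_i)$ and $\sigma_j\propto\sigma_j^\star\exp(\xi_j)$, where $\sigma^\star$ is the equilibrium value of $\sigma$.

**Lemma D.3.** *The derivative of $(F_S,F_{\mathcal B})$ at $(v,\xi)=0$ is*

$$\begin{aligned}n\,\delta F_S={}&(I-DQ)v-n\kappa\,pp^\top(I-\beta Q)v\\&-n(1-\kappa)\,\ell\ell^\top(I-Q)v+(\mathbf 1-n\ell)(\phi^\top v-g^\top\xi),\end{aligned}\tag{10}$$

$$m\,\delta F_{\mathcal B}=-\Pi(\xi-\beta Q_{\mathcal B}v),\tag{11}$$

*where $\|\phi\|_1\le4\beta$, $\|g\|_1\le2$ and $g^\top\mathbf 1=0$. For the balanced flow, $\kappa=1$ and the last term of (10) is absent. This map annihilates $(\mathbf 1,0)$ and $(0,\mathbf 1)$, and its quotient by these directions is the Jacobian along the face. The eigenvalues transverse to the face are negative.*

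*Proof.* The quantities $p$, $\ell$ and $\kappa$ do not depend on the normalization of $\rho$ or $\sigma$. This gives the claims about the kernel and the quotient, and it lets us differentiate with unnormalized weights. From $\delta(M^{-1})=-M^{-1}(\delta M)M^{-1}$ we get $\delta\log u_a=-\sum_kQ_{ak}v_k$. Therefore

$$\delta p=(\operatorname{diag}(p)-pp^\top)(I-\beta Q)v,\qquad\delta\ell=(\operatorname{diag}(\ell)-\ell\ell^\top)(I-Q)v.$$

On the face $F_{\mathcal B}=-p_{\mathcal B}$, and the same computation gives (11).

Let $\tilde p_a\propto p_a/u_a$, normalized within each reward class. We have

$$\kappa=\frac{\sum_S\rho_iu_i^\beta}{\sum_S\rho_iu_i^{\beta-1}}\cdot\frac{\sum_{\mathcal B}\sigma_ju_j^{\beta-1}}{\sum_{\mathcal B}\sigma_ju_j^\beta}.$$

So $\delta\log\kappa=\phi^\top v-g^\top\xi$, with $g=p_{\mathcal B}-\tilde p_{\mathcal B}$ and

$$\phi^\top=p^\top(I-\beta Q)-\tilde p_S^\top(I-(\beta-1)Q)+\big(\beta p_{\mathcal B}-(\beta-1)\tilde p_{\mathcal B}\big)^\top Q_{\mathcal B}.$$

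The norm bounds hold because the rows of $Q$ and $Q_{\mathcal B}$ are probability vectors. Now

$$\delta F_S=\kappa\,\delta p+(1-\kappa)\,\delta\ell+\kappa(p-\ell)\,\delta\log\kappa.$$

By (9), $n\kappa p+n(1-\kappa)\ell=\mathbf 1$, and hence $n\kappa(p-\ell)=\mathbf 1-n\ell$. Substituting gives (10).

Finally, the linearized equations for the transverse coordinates are $\dot\rho_k=-\rho_k/n$ for $k\in\mathcal C\setminus S$, and $\dot\omega=-(1/m+1/n)\omega$. □

### D.4 Determinants under Low-Rank Perturbation

**Lemma D.4.** *Suppose every minor of an $n\times n$ matrix $W_0$ of order at least $n-k$ has absolute value at most $\Lambda$, where the empty minor is one. Then*

$$\Big|\det\Big(W_0+\sum_{s=1}^ka_sa_s'^\top\Big)\Big|\le\Lambda\prod_{s=1}^k\big(1+\|a_s\|_1\|a_s'\|_1\big).$$

*Proof.* The polynomial $\det(W_0+\sum_st_sa_sa_s'^\top)$ is affine in each $t_s$. For $R\subseteq[k]$, the coefficient of $\prod_{s\in R}t_s$ is a signed sum over distinct rows $(i_s)_{s\in R}$ and distinct columns $(j_s)_{s\in R}$. Each term is $\prod_{s\in R}(a_s)_{i_s}(a_s')_{j_s}$ times the complementary minor of $W_0$. The coefficient is thus at most $\Lambda\prod_{s\in R}\|a_s\|_1\|a_s'\|_1$ in absolute value. Summing over $R$ proves the claim. □
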